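\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\hull}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Generic Global Identification by Counting Constraints\\ in Algebraic Selection Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a count of constraints shows that a partially identified model has become identified. We consider models in which finitely many observable cell probabilities are products of an outcome factor and a selection factor, each restricted by its own irreducible algebraic model. Constraints are counted on every rational subspace of log-linear tilts. Local identification holds almost everywhere exactly when each subspace carries at least as many constraints as its dimension. Our main result assumes a margin of two further constraints, or of one on subspaces of dimension one or two. The model is then globally identified almost everywhere if and only if the outcome and selection models have no common factor. The margin of two cannot be lowered to one. For logistic selection models with a binary outcome, intercepts and rational designs, the count itself excludes common factors. This gives almost everywhere identification without an instrument, for explicit designs, even when nonresponse depends on outcome-covariate interactions.

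\medskip
\noindent Keywords: Partially identified models; Global identification; Constrained maximum likelihood estimation; Nonignorable nonresponse; Hadamard products.

\medskip
\noindent MSC2020: 62R01 (Primary); 62D10, 62F12.
\end{abstract}

\section{Introduction}

Many studies record an outcome only for those units that pass through some selection step. The data then reveal the product of an outcome probability and a selection probability, but not the two terms. This is a partially identified model with a transparent re-parameterization in the sense of Gustafson~\cite{Gustafson}. The usual remedy is to assume one model for the outcome and another for the selection, and to hope that the resulting constraints determine both.

Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson~\cite{Luo} extended the likelihood theory of Aitchison and Silvey~\cite{AS} to parameters that are identified only through constraints. They call such parameters just-identified or over-identified according to whether the number of constraints equals or exceeds the number of unidentified parameters. Their theorems, however, assume a rank condition, and produce a local maximum near the true value. This leaves two questions. When does the count imply the rank condition? And when does over-identification exclude a distant parameter value with the same distribution of observables?

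In general the count does not even imply local identification~\cite{Jones}, and global identification has mostly been established one model at a time. For nonignorable nonresponse, standard arguments use an instrument~\cite{WSK} or a specific continuous outcome distribution~\cite{MDG}. Duan et al.~\cite{Duan} settled logistic regression with constant misclassification rates, and Allman, Matias and Rhodes~\cite{AMR} treated latent class models. In algebraic statistics, products of models are called Hadamard products~\cite{CMS}. Their dimension is known for two linear spaces~\cite{Bernstein,ADT}, and there are dimension and identifiability results for low-rank tensors~\cite{AMO,OV}.

We address both questions for an arbitrary pair of irreducible algebraic models on finitely many cells. The constraints must be counted on each rational subspace of the unidentified parameters, and all conclusions hold outside a null set. Theorem~\ref{t:local} shows that this count decides local identification. Its proof adapts a known argument for sums of subvarieties of abelian varieties~\cite[Chapter~8]{Debarre}, and a similar formula gives the dimension of an amoeba~\cite{DRY}.

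The main result is Theorem~\ref{t:global}. If the count holds with a margin of two (one in dimensions one and two), the only obstacle to global identification is the obvious one: the two models contain a common factor, whose values can be exchanged between them. The theorem rests on a uniqueness property of product decompositions. Hypersurfaces that are sums of curves in two ways are the subject of the classical theorem of Lie and Wirtinger~\cite{Little}. We show, for algebraic factors of any dimension, that our count rules out incompatible decompositions. We know of no earlier result of this kind for general Hadamard products.

Section~2 formulates the problem. Section~3 proves the identification theorems and draws the consequence for the global maximum of the likelihood. Section~4 treats logistic models for a missing binary outcome. Section~5 shows that a margin of one is not enough in general, although it suffices for the covariate design used in~\cite{Luo}. Section~6 discusses limitations.

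\section{Statistical problem}

Suppose that the distribution of the data determines, and is determined by, the coordinatewise product
$$
r=p\circ\pi,\qquad p\in\cP,\quad \pi\in\cQ ,
$$
where $p$ and $\pi$ vary independently. We assume throughout that $\cP,\cQ\subset(0,\infty)^m$ are semialgebraic sets whose complex Zariski closures are irreducible. This covers every model with a rational parameterization on an open semialgebraic set. Examples are linear probability and latent class models, and log-linear, logistic, multinomial logistic and proportional odds regressions with rational covariate values.

Let $d_1$ and $d_2$ be the dimensions of $\cP$ and $\cQ$, and let $d=d_1+d_2$. Outside a subset of lower dimension, each model is an analytic manifold consisting of smooth points of its Zariski closure. Tangent spaces, open sets and the words ``almost every'' refer to these regular parts.

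Put $x=\log p$, $y=\log\pi$, $\cX=\log\cP$ and $\cY=\log\cQ$. The identified parameter is $\phi=x+y$, and the $m$ unidentified parameters are $\psi=y$. The assumptions impose $2m-d$ equality constraints,
$$
\phi-\psi\in\cX,\qquad \psi\in\cY .
$$
A point of $\cX\times\cY$ is \emph{globally identified} if no other point has the same $\phi$. It is \emph{locally identified} if no other nearby point does. Write $\cT_1(x)$ and $\cT_2(y)$ for the tangent spaces of $\cX$ and $\cY$. The condition of~\cite{Luo} that the constraints have full rank in $\psi$ reads $\cT_1(x)\cap\cT_2(y)=0$.

A subspace $T\subset\R^m$ is \emph{rational} if it has a basis of integer vectors. Moving $\psi$ by $v\in T$ multiplies $\pi$ by the log-linear tilt $e^v$ and divides $p$ by the same tilt. Let $e_i(T)$ be the dimension of $T\cap\cT_i$ at almost every point, and define
$$
t(T)=\{\dim T-e_1(T)\}+\{\dim T-e_2(T)\}.
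$$
This is the number of independent constraints that the outcome model places on tilts in $T$, plus the number placed by the selection model. Each term is computed from one model alone, so the count takes no notice of dependence between the two sets of constraints. For $T=\R^m$ it is the total $2m-d$.

We say that the models have a \emph{common factor} if there are connected submanifolds $V,X_0,Y_0$ of $\R^m$, with $\dim V\ge1$, such that addition maps $V\times X_0$ and $V\times Y_0$ diffeomorphically onto open subsets of $\cX$ and $\cY$. Here $X_0$ and $Y_0$ may be points. In that case
\begin{equation}\label{e:swap}
(v+x_0,\;v'+y_0)\quad\text{and}\quad(v'+x_0,\;v+y_0)
\end{equation}
have the same $\phi$, so global identification fails on an open set.

\section{Identification by counting constraints}

We consider two conditions, each imposed on all rational subspaces $T$.
\begin{enumerate}
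\item[($\mathcal C1$)] $t(T)\ge\dim T$.
\item[($\mathcal C2$)] $t(T)\ge\dim T+1$ if $\dim T\in\{1,2\}$, and $t(T)\ge\dim T+2$ if $\dim T\ge3$.
\end{enumerate}

We compute at a generic point in the following way. Let $\F$ be an algebraic closure of the function field of the product of the two Zariski closures. The coordinates of $p$ and $\pi$ are elements of $\F$. The $\C$-linear derivations of $\F$ form a $d$-dimensional vector space $\Der$ over $\F$, closed under the bracket. For $a\in\Der$, let $D_a$ denote its action on $\F$ and, coordinatewise, on $\F^m$.

If $f\in\F^m$ has nonzero coordinates, define the linear map $\delta f:\Der\to\F^m$ by $\delta f(a)=(D_af_c/f_c)_{c\le m}$. It satisfies
\begin{equation}\label{e:closed}
D_a\,\delta f(b)-D_b\,\delta f(a)=\delta f([a,b]).
\end{equation}
Write $dx=\delta p$, $dy=\delta\pi$ and $d\phi=\delta r=dx+dy$, with images $\cT_1$, $\cT_2$ and $\cT$. The map $(dx,dy):\Der\to\cT_1\times\cT_2$ is bijective, so $\cT=\cT_1+\cT_2$. Dimensions over $\F$ equal the corresponding real dimensions at almost every point.

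We identify a rational subspace with its $\F$-span, which is stable under every $D_a$. For $v\in\F^m$, let $\hull v$ be the smallest rational subspace containing $v$. It is the annihilator of $\{n\in\mathbb Z^m:n\cdot v=0\}$.

\subsection{Local identification}

We use the following fact, due to Ax~\cite{Ax} and Rosenlicht~\cite[Proposition~4]{Rosenlicht}. Let $k\subset\F$ be a subfield, let $\gamma_i\in k$ be linearly independent over $\mathbb Q$, and let $g_i\in\F$ be nonzero. If $\sum_i\gamma_iD_bg_i/g_i=0$ for every derivation $b$ that vanishes on $k$, then each $g_i$ is algebraic over $k$. The next lemma follows Ax's method.

\begin{lemma}\label{l:ax}
Let $a\in\Der$, and let $U\subset\F^m$ be a subspace with $D_aU\subset U$ and $\delta f(a)\in U$. Then $\hull{\delta f(a)}\subset U+\im\delta f$.
\end{lemma}

\begin{proof}
The kernel $k$ of $a$ is an algebraically closed subfield of $\F$ containing $\C$. Every $D_a$-stable subspace has a basis in $k^m$. Indeed, $D_a$ maps each vector of the reduced echelon basis to a vector of the subspace with zero pivot coordinates, and hence to zero.

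Let $\cD$ be the space of derivations that vanish on $k$. It contains $a$ and is closed under the bracket. Its elements preserve $U$, because $U$ has a basis in $k^m$. By~\eqref{e:closed}, the space $U'=U+\delta f(\cD)$ is therefore $D_a$-stable. So its annihilator is spanned by vectors $\lambda\in k^m$.

Write such a vector as $\lambda=\sum_i\gamma_in_i$, with $n_i\in\mathbb Z^m$ and with $\gamma_i\in k$ linearly independent over $\mathbb Q$. The quoted fact shows that each monomial $g_i=\prod_cf_c^{n_{ic}}$ lies in $k$. Thus $n_i\cdot\delta f(a)=0$, and $\lambda$ annihilates $\hull{\delta f(a)}$. Hence $\hull{\delta f(a)}\subset U'$.
\end{proof}

\begin{lemma}\label{l:split}
Let $T$ be rational, and let $T^+$ be the largest rational subspace of $\cT+T$. If $d\phi(a)\in T^+$, then $dx(a)$ and $dy(a)$ lie in $T^+$.
\end{lemma}

\begin{proof}
By~\eqref{e:closed}, $D_a\,d\phi(b)=D_b\,d\phi(a)+d\phi([a,b])\in T^++\cT$ for all $b$. So $U=\cT+T^+=\cT+T$ is $D_a$-stable, and it contains $dx(a)$. Lemma~\ref{l:ax} with $f=p$ gives $\hull{dx(a)}\subset U$. By maximality $dx(a)\in T^+$, and then $dy(a)\in T^+$.
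\end{proof}

\begin{theorem}\label{t:local}
Near almost every point of $\cX\times\cY$, the set of points with the same $\phi$ is a manifold of dimension
$$
\max_{T\ \mathrm{rational}}\{\dim T-t(T)\}.
$$
In particular, almost every point is locally identified if and only if $(\mathcal C1)$ holds.
\end{theorem}

\begin{proof}
By the constant rank theorem, the set is a manifold of dimension $\dim(\cT_1\cap\cT_2)$. For every $T$,
$$
\dim(\cT_1\cap\cT_2)\ge e_1(T)+e_2(T)-\dim T=\dim T-t(T).
$$
Let $T_0$ be the largest rational subspace of $\cT$. Lemma~\ref{l:split} with $T=0$ gives $T_0=(T_0\cap\cT_1)+(T_0\cap\cT_2)$. Applied to the kernel of $d\phi$, it also gives $\cT_1\cap\cT_2\subset T_0$. So equality holds at $T_0$.
\end{proof}

\subsection{Global identification}

Assume $(\mathcal C2)$ in this subsection. By Theorem~\ref{t:local}, $\cT=\cT_1\oplus\cT_2$ and $d\phi$ is injective. Lemma~\ref{l:split} gives $\dim(T^+\cap\cT)=e_1(T^+)+e_2(T^+)$. Hence, for every rational $T$,
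$$
\dim(\cT+T)-d=t(T^+)-\dim T^+ .
$$
Since $T\subset T^+$, condition $(\mathcal C2)$ has two consequences.
\begin{enumerate}
\item[(a)] $\cT$ contains no nonzero rational subspace.
\item[(b)] For $w\in\F^m$, every rational subspace of $\cT+\F w$ has dimension at most two.
\end{enumerate}

We identify $\Der$ with $\cT$ through $d\phi$. Then $D_uv-D_vu=[u,v]\in\cT$ for $u,v\in\cT$. Lemma~\ref{l:ax} with $f=r$ becomes
\begin{equation}\label{e:star}
u\in U\ \text{ and }\ D_uU\subset U\quad\Longrightarrow\quad\hull u\subset U+\cT\qquad(u\in\cT).
\end{equation}
The second fundamental form
$$
\II(u,v)=D_uv \bmod \cT
$$
is symmetric and bilinear, with values in $\F^m/\cT$. If $\II(u,\cdot)=0$, then~\eqref{e:star} with $U=\cT$, together with (a), gives $u=0$.

The map $P=dx$ is the projection of $\cT$ onto $\cT_1$ along $\cT_2$. A second factorization of $r$ would give a second projection. The central step is that the two must commute.

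\begin{lemma}\label{l:commute}
Assume $(\mathcal C2)$. Let $p'\in\F^m$ have nonzero coordinates, and suppose that $P'=\delta p'$ is an idempotent map of $\cT$ into itself. Then $PP'=P'P$.
\end{lemma}

\begin{proof}
Put $G=P-P'$, $H=I-P-P'$ and $S=G^2$. We use the standard identities for two projections~\cite{ASS},
$$
G^2+H^2=I,\qquad GH=-HG=P'P-PP'.
$$
They show that $S$ commutes with $G$ and $H$. By~\eqref{e:closed}, both $W=G$ and $W=H$ satisfy
\begin{equation}\label{e:codazzi}
D_u(Wv)-D_v(Wu)=W[u,v].
\end{equation}
Reducing modulo $\cT$ gives $\II(u,Wv)=\II(Wu,v)$. So $G$, $H$ and $S$ are self-adjoint for $\II$, and $GH$ is skew-adjoint. Suppose that $GH\ne0$.

\medskip\noindent\emph{Step 1.} Let $W=G+\tau H$ with $\tau\in\F$, or let $W=H$ and $\tau=0$. We claim that, for $a,b\in\cT$,
\begin{equation}\label{e:nil}
a=Wb,\quad Wa=0,\quad D_a\tau=D_b\tau=0\quad\Longrightarrow\quad a=0 .
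\end{equation}
The space $\cD=\{u\in\cT:D_u\tau=0\}$ is closed under the bracket, and~\eqref{e:codazzi} holds for $W$ when $u,v\in\cD$. Thus $D_a(Wu)=W[a,u]$ for $u\in\cD$. So $W\cD$ is a $D_a$-stable subspace of $\cT$ containing $a$. By~\eqref{e:star} and (a), $a=0$.

\medskip\noindent\emph{Step 2: $S$ has an eigenvalue $\sigma\notin\{0,1\}$, with a two-dimensional eigenspace.} Step~1 gives $\ker G^2=\ker G$ and $\ker H^2=\ker H$. If $S$ had no eigenvalue outside $\{0,1\}$, we would have $\cT=\ker G\oplus\ker H$, and so $GH=0$. Let $\sigma\in\F\setminus\{0,1\}$ be an eigenvalue, and put $E=\ker(S-\sigma)$.

Choose $\tau$ with $\tau^2=\sigma/(\sigma-1)$, and let $W=G+\tau H$ and $\overline W=G-\tau H$. On $E$ we have $W^2=0$ and $W\overline W+\overline WW=4\sigma I$. Hence $E_0=E\cap\ker W$ equals $WE$ and has dimension $j=\frac12\dim E$.

Suppose $j\ge2$, and consider the linear form $\ell(u)=D_u\tau$. If $\ell$ vanishes on $E_0$, take $b\in E\cap\ker\ell$ outside $E_0$, which is possible because $2j-1>j$, and put $a=Wb$. Otherwise take a nonzero $a\in E_0\cap\ker\ell$, write $a=Wb$, and add an element of $E_0$ to $b$ to arrange $\ell(b)=0$. Both choices contradict~\eqref{e:nil}. So $\dim E=2$.

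The maps $G$ and $H$ are invertible on $E$ and anticommute. Therefore no line in $E$ is invariant under both.

\medskip\noindent\emph{Step 3: $\II(E,\cT)$ spans a line.} Write the minimal polynomial of $S$ as $(z-\sigma)\chi(z)$. The image of $\chi(S)$ is a nonzero subspace of $E$ invariant under $G$ and $H$, so it is $E$. Thus $L=GH\chi(S)$ is skew-adjoint with image $E$. For a basis $a_1,a_2$ of $E$, write $Lu=f_1(u)a_1+f_2(u)a_2$, where the linear forms $f_1,f_2$ are independent. The identity $\II(Lu,u)=0$ reads
$$
f_1(u)\,\II(a_1,u)+f_2(u)\,\II(a_2,u)=0 .
$$
By unique factorization of polynomials in $u$, there is $w\in\F^m$ with $\II(a_1,u)=f_2(u)w$ and $\II(a_2,u)=-f_1(u)w$ modulo $\cT$. Since $\II(a_1,\cdot)\ne0$, we have $w\notin\cT$. So
$$
\II(a,u)=q(a,u)\,w \bmod\cT\qquad(a\in E,\ u\in\cT),
$$
where $q$ is bilinear and $q(a,\cdot)\neq0$ for $a\ne0$.

Put $U=\cT+\F w$. Then $D_au$ and $D_ua$ lie in $U$ for all $a\in E$ and $u\in\cT$. For $b\in E$ let $\rho(b)=D_bw\bmod U$, which is linear in $b$. By~\eqref{e:star},
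\begin{equation}\label{e:rho}
\rho(b)=0\quad\Longrightarrow\quad\hull b\subset U .
\end{equation}
If $a,b\in E$ and $q(a,b)=0$, then $D_ba\in\cT$. In the identity $D_uD_ba=D_bD_ua+D_{[u,b]}a$, the last term lies in $U$, and $D_ua\in q(a,u)w+\cT$. Hence
\begin{equation}\label{e:third}
\II(D_ba,u)=q(a,u)\,\rho(b)\bmod U\qquad(u\in\cT).
\end{equation}

\medskip\noindent\emph{Step 4.} The radical of $q$ on $E\times E$ is invariant under $G$ and $H$, so it is $0$ or $E$.

Suppose that it is $0$. Given $b\in E$, choose a nonzero $a\in E$ with $q(a,b)=0$, and then $u\in E$ with $q(a,u)\ne0$. The left side of~\eqref{e:third} vanishes modulo $U$ because $u\in E$. So $\rho(b)=0$. By~\eqref{e:rho}, the rational subspace $\hull{a_1}+\hull{a_2}$ lies in $U$. It contains $E$, so by (b) it equals $E$. This contradicts (a).

Suppose instead that $q$ vanishes on $E\times E$. We first show that $\rho$ is not injective. The subspace
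$$
N=\{c\in\cT:\II(c,\cdot)=0\bmod U\}
$$
is $S$-invariant. If $\rho$ were injective, \eqref{e:third} would make the four vectors $c_{ij}=D_{a_i}a_j$ independent modulo $N$. Also, modulo $U$,
$$
\II((S-\sigma)c_{ij},u)=q(a_j,(S-\sigma)u)\,\rho(a_i)=q((S-\sigma)a_j,u)\,\rho(a_i)=0 .
$$
So the kernel of $S-\sigma$ on $\cT/N$ would have dimension at least four. But this kernel has the dimension of the cokernel on $\cT/N$, which is a quotient of the two-dimensional cokernel on $\cT$.

There is therefore a nonzero $b\in E$ with $\rho(b)=0$. By~\eqref{e:rho} and (b), $\dim\hull b\le2$, and then (a) gives $\hull b\cap\cT=\F b$. Now $D_bb$ lies in $\hull b$, and it lies in $\cT$ because $q(b,b)=0$. So the line $\F b$ is $D_b$-stable. By~\eqref{e:star}, $\hull b\subset\cT$, which contradicts (a).
\end{proof}

\begin{theorem}\label{t:global}
Assume $(\mathcal C2)$. Then almost every point of $\cX\times\cY$ is globally identified if and only if the two models have no common factor.
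\end{theorem}

\begin{proof}
Necessity was shown in~\eqref{e:swap}. For sufficiency, suppose that the points which are not globally identified have positive measure. They form a semialgebraic subset of $\cP\times\cQ$. A second solution can be chosen semialgebraically, and a semialgebraic map is analytic outside a set of lower dimension~\cite{BCR}. So on some connected open set there is an analytic semialgebraic map
$$
(p,\pi)\mapsto(p',\pi')\in\cP\times\cQ,\qquad p'\circ\pi'=p\circ\pi,\qquad p'\ne p .
$$
Since $d\phi$ is injective, after shrinking the domain this map is an immersion with values in the regular parts. Its coordinates are algebraic functions, which we regard as elements of $\F$.

Put $x'=\log p'$ and $y'=\log\pi'$. The maps $dx'$ and $dy'$ have ranks at most $d_1$ and $d_2$, and their sum is the identity of $\cT$. So their images are complementary subspaces of $\cT$, and $P'=dx'$ is idempotent of rank $d_1$. By Lemma~\ref{l:commute}, $P'$ preserves $\cT_1$ and $\cT_2$.

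Shrink the domain to a product $O_1\times O_2\subset\cX\times\cY$ of coordinate balls on which these statements hold pointwise. With coordinates $\alpha$ on $O_1$ and $\beta$ on $O_2$, we have $\partial x'/\partial\alpha_i\in\cT_1(x)$ and $\partial x'/\partial\beta_j\in\cT_2(y)$. The first space does not depend on $\beta$, and the second does not depend on $\alpha$. So every mixed derivative of $x'$ lies in both, and vanishes. Hence
$$
x'=f(x)+g(y).
$$
The differentials of $f$ and $g$ are idempotent maps of $\cT_1(x)$ and $\cT_2(y)$, with constant ranks $d_1-k$ and $k$ for some $k$.

Suppose $k\ge1$. After further shrinking, $V=g(O_2)$, $X_0=f(O_1)$ and $Y_0=\{y-g(y):y\in O_2\}$ are manifolds of dimensions $k$, $d_1-k$ and $d_2-k$. The map $y\mapsto(g(y),y-g(y))$ is a local diffeomorphism into $V\times Y_0$, and its inverse is addition. Addition also maps $V\times X_0$ into $\cX$, with injective differential because $\cT_1\cap\cT_2=0$. Shrinking once more gives a common factor.

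Suppose $k=0$. Then $x'=x+\kappa$ for a constant $\kappa\in\R^m\setminus\{0\}$. By irreducibility, multiplication by $e^\kappa$ preserves the Zariski closure of $\cP$. If a polynomial $h$ vanishes on $\cP$ and $p\in\cP$, then $s\mapsto h(p\circ e^{s\kappa})$ is a finite sum of exponentials with real exponents that vanishes at every integer. So it vanishes identically, and $\kappa\in\cT_1$. Now~\eqref{e:star} with $u=\kappa$ and $U=\F\kappa$ contradicts (a).
\end{proof}

The conditions can often be verified without listing subspaces. Call a model \emph{$M$-independent} if its tangent spaces, on the logarithmic scale, form a direct sum at some $M$ points.

\begin{lemma}\label{l:check}
If both models are $2$-independent, then $(\mathcal C1)$ holds. Condition $(\mathcal C2)$ holds in each of the following cases.
\begin{enumerate}
\item[(i)] One model is $3$-independent and the other is $4$-independent.
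\item[(ii)] The Jacobian matrices of $\phi$ at some two points have joint rank $2d$.
\item[(iii)] $d\le m-2$, and $e_i(T)=\max(0,d_i+\dim T-m)$ for $i=1,2$ and all rational $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\dim T$. Independence is an open condition, so an $M$-independent model has $e_i(T)\le k/M$. This gives the first claim. In case (i), $e_1+e_2\le\lfloor k/3\rfloor+\lfloor k/4\rfloor$. In case (ii) the same argument gives $e_1+e_2\le\lfloor k/2\rfloor$. In case (iii), $e_1+e_2\le\max(0,k-2)$. Each bound is at most $k-1$ for $k=1,2$, and at most $k-2$ for $k\ge3$.
\end{proof}

Case (iii) says that the ordinary parameter count suffices for models whose tangent spaces are in general position with respect to rational subspaces.

\subsection{The global maximum of the likelihood}

The parameter space need not be compact, so we must also exclude parameters that imitate the true distribution while escaping to its boundary.

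\begin{theorem}\label{t:mle}
Suppose that almost every point is globally identified. Let the data be $n$ independent draws from a distribution on a finite set, whose probabilities are positive and are an injective affine function of $r$. For almost every true value $\theta^*\in\cP\times\cQ$, with probability tending to one, the likelihood has a unique global maximizer $\hat\theta$ on $\cP\times\cQ$. In local coordinates the Fisher information $\mathcal I(\theta^*)$ is nonsingular, and
$$
\sqrt n\,(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\theta^*)^{-1}\big).
$$
\end{theorem}

\begin{proof}
Let $\Gamma=\{(\theta/(1+\|\theta\|),\,r(\theta)):\theta\in\cP\times\cQ\}$. This set is semialgebraic of dimension $d$, so $\overline\Gamma\setminus\Gamma$ has dimension less than $d$~\cite{BCR}. Its projection $Z$ to the $r$-coordinates also has dimension less than $d$. By the constant rank theorem, $r$ is an immersion almost everywhere. So almost every $\theta^*$ is globally identified, has nonsingular information, and satisfies $r(\theta^*)\notin Z$. For such $\theta^*$, only one point of $\overline\Gamma$ lies over $r(\theta^*)$. Hence $r(\theta_k)\to r(\theta^*)$ implies $\theta_k\to\theta^*$.

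Let $f_\theta$ be the probability vector and $\hat f$ the vector of observed frequencies. Any $\theta$ whose likelihood is at least that of $\theta^*$ satisfies $\mathrm{KL}(\hat f\|f_\theta)\le\mathrm{KL}(\hat f\|f_{\theta^*})$, and the right side tends to zero. By Pinsker's inequality, all such $\theta$ eventually lie in any given neighborhood of $\theta^*$. On a small closed coordinate ball about $\theta^*$, the log-likelihood is eventually strictly concave. This gives existence, uniqueness and consistency. The usual expansion of the score gives the limit.
\end{proof}

The proof also shows that a consistent local maximizer, such as the one constructed in~\cite{Luo}, equals $\hat\theta$ with probability tending to one.

\section{Example problem}

Consider a binary outcome $Y$ that is observed when $R=1$, and fully observed covariates that define strata $j=1,\dots,N$ of positive probability. The logistic selection model~\cite{BL,IL} is
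$$
\logit\Pr(Y=1\mid j)=a_j,\qquad \logit\Pr(R=1\mid Y=i,\,j)=b_{ij},\qquad a\in A,\quad b\in B .
$$
We assume that $A\subset\R^N$ and $B\subset\R^{2N}$ are rational subspaces containing the constant vectors. Here $m=2N$, $p_{ij}=\Pr(Y=i\mid j)$ and $\pi_{ij}=\Pr(R=1\mid Y=i,j)$. The stratum probabilities factor out of the likelihood, so the sampling scheme is covered by Theorem~\ref{t:mle}. The tangent spaces are
\begin{equation}\label{e:tangent}
\cT_1=\{(-p_1\circ\dot a,\;p_0\circ\dot a):\dot a\in A\},\qquad\cT_2=(1-\pi)\circ B .
\end{equation}

Call the design \emph{rich} if there are disjoint sets of strata $I_1,I_2,I_3$ with two properties. First, each $a\in A$ is determined by its values on any one of them. Second, for $l=1,2$, some $a^{(l)}\in A$ is negative on $I_l$ and positive on the later sets.

A polynomial regression of degree $k\ge1$ on a covariate with at least $3(k+1)$ rational values is rich: take three consecutive blocks of values. The main-effects model on all combinations of five or more binary covariates is also rich. For this, take Hamming balls of radius one whose centers are at mutual distance at least three, and let $a^{(l)}$ be the distance to the $l$-th center minus $3/2$. This use of Hamming balls comes from~\cite{CMS}.

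\begin{theorem}\label{t:logit}
In the logistic selection model, $(\mathcal C2)$ alone implies that almost every $(a,b)$ is globally identified. Condition $(\mathcal C2)$ holds whenever the design is rich and $\{(a,a):a\in A\}\subset B\subset A\times A$.
\end{theorem}

In the second statement every covariate enters both regressions, and nonresponse may depend on the outcome and on any of its interactions with the covariates.

\begin{proof}
Assume $(\mathcal C2)$ and suppose that $V,X_0,Y_0$ define a common factor. Let $J$ be the nonempty set of strata in which $V$ is not constant. For $j\in J$, the equation $p_{0j}+p_{1j}=1$ at two different values of $V$ gives two independent linear equations for the coordinates of $e^{x_0}$ in stratum $j$. So $X_0$ is constant on $J$.

An open subset of $A$ is therefore the product of its projections on $J$ and on the complement of $J$. Hence $A=A_J\oplus A_{J^c}$, and $A_J$ contains the constants on $J$. As $v$ ranges over $V$, the logarithms of the odds $u_j=p_{1j}/p_{0j}$, $j\in J$, range over an open subset of $A_J$. The point $\pi=e^{v+y_0}$ does not depend on $v$ outside $J$. On $J$ it satisfies $\pi_{ij}=c_{ij}p_{ij}$, where $c$ depends only on $y_0$.

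Multiply the odds on $J$ by $s$ close to $1$. The response odds in the two cells of stratum $j\in J$ become
$$
\frac{c_{0j}}{1-c_{0j}+su_j}\qquad\text{and}\qquad\frac{c_{1j}\,su_j}{1+(1-c_{1j})su_j}.
$$
So $db/ds$ is a rational function with values in $B$, and its residues lie in $B$. Cell $(i,j)$ has a nonzero pole exactly when $c_{ij}\ne1$. The residue is $-1$, and the pole is at
$$
su_j=c_{0j}-1\quad(i=0),\qquad\qquad su_j=1/(c_{1j}-1)\quad(i=1).
$$
For almost every $(v,y_0)$ there is such a pole. Otherwise $b_{0j}+b_{1j}=0$ on a subset of $B$ of positive measure, which is impossible because $B$ contains the constants.

For almost every $(v,y_0)$, strata $j$ and $j'$ share a nonzero pole only if $u_j=u_{j'}$. This is because $\log(u_j/u_{j'})$ is a linear function on $A_J$, while $c$ does not depend on $v$. Since $0<\pi<1$, we have $c_{0j}-1\in(-1,u_j)$ and $1/(c_{1j}-1)\notin[-1,u_j]$. So the cells that share a nonzero pole have the same $i$, the same $u$ and the same $c$, and hence the same $\pi$.

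The indicator of this set of cells lies in $B$, and so by~\eqref{e:tangent} it lies in $\cT_2$. There are finitely many sets of cells, so one indicator lies in $\cT_2$ on a set of positive measure. Its span $T$ has $t(T)\le1$, contrary to $(\mathcal C2)$. The first statement now follows from Theorem~\ref{t:global}.

For the second statement put $a^{(3)}=-1$ and $a^{(4)}=1$. Evaluate $\cT_2$ at $b=s(a^{(l)},a^{(l)})$ for $l=1,2,3$, and let $s\to\infty$. The vector $1-\pi$ tends to a limit $w_l$, which equals $1$ on $I_l$ and $0$ on the later sets. Suppose $\sum_lw_l\circ\dot b_l=0$ with $\dot b_l\in B$. Restricting to $I_3$, $I_2$ and $I_1$ in turn gives $\dot b_3=\dot b_2=\dot b_1=0$. Injectivity persists for large finite $s$, so $\cY$ is $3$-independent.

Similarly, evaluate $\cT_1$ at $a=sa^{(l)}$ for $l=1,\dots,4$. In a limiting linear relation, the cells with $i=1$ give $\dot a_3=\dot a_2=\dot a_1=0$, and those with $i=0$ then give $\dot a_4=0$. So $\cX$ is $4$-independent, and Lemma~\ref{l:check} applies.
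\end{proof}

\section{Just- and over-identified situations}

A margin of zero gives local identification. It is natural to expect that a margin of one gives global identification, since one extra equation should remove any second solution. This is false, even when there is no common factor.

\begin{proposition}\label{p:sharp}
There are two-dimensional affine models $\cP,\cQ\subset(0,\infty)^5$ with no common factor, and with $t(T)\ge\dim T+1$ for all $T\ne0$, for which global identification fails on an open set.
\end{proposition}

\begin{proof}
Let
$$
M=\begin{pmatrix}1&3&-3\\3&4&-6\\-3&-6&10\end{pmatrix}.
$$
Let $\cP$ consist of the positive vectors $(u_1,u_2,Mu)$ with $u\in\R^3$ and $u_3=1$. Let $\cQ$ consist of the positive vectors $((Mv)_1,(Mv)_2,v)$ with $v\in\R^3$ and $(Mv)_3=1$. Since $M$ is symmetric, $r$ lies in the hyperplane
$$
r_1+r_2+1=r_3+r_4+r_5 .
$$
Both $u=v=(1,1,1)$ and $u=v=(2,\frac12,1)$ give $r=(1,1,1,1,1)$.

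At either point put $M_u=\operatorname{diag}(u)^2M$. A tangent vector with $\dot r=0$ satisfies $\dot u=-M_u\dot v$ and $\dot v=-M_u\dot u$. In both cases $M_uu=u$, and $M_u$ has characteristic polynomial $(z-1)(z^2-14z-14)$. So $\dot u$ is a multiple of $u$, and $\dot u_3=0$ forces $\dot u=\dot v=0$. Neighborhoods of both points therefore map onto neighborhoods of the same point of the hyperplane. Hence identification fails on an open set.

The space $\cT$ is orthogonal to $(r_1,r_2,-r_3,-r_4,-r_5)$. These vectors span $\R^5$ as $r$ varies, so $\cT$ contains no fixed nonzero vector. Thus $e_1(T)+e_2(T)\le\dim(T\cap\cT)\le\dim T-1$ for $T\ne0$.

It remains to exclude a common factor. For $C=\operatorname{diag}(c)$, the off-diagonal entries of $MCM$ are
$$
3c_1+12c_2+18c_3,\qquad-3c_1-18c_2-30c_3,\qquad-9c_1-24c_2-60c_3 .
$$
They vanish together only when $c=0$. Equivalently, the six forms $u_j^2$ and $(Mu)_j^2$ are a basis of the quadratic forms on $\R^3$. So, with $L=\{(u,Mu):u\in\R^3\}$, coordinatewise multiplication is an injective map $\operatorname{Sym}^2L\to\R^6$.

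A two-dimensional common factor would give $\{(Mv,v)\}=\{(C_1u,C_2Mu)\}$ for positive diagonal $C_1,C_2$. Then $MC_2M=C_1$, which is impossible. A one-dimensional common factor would give a surface $\ell(s,s')=f(s)\circ g(s')$ in $L$, with $\ell,\ell_s,\ell_{s'}$ a basis of $L$. The relation $\ell\circ\ell_{ss'}=\ell_s\circ\ell_{s'}$ then contradicts injectivity.
\end{proof}

Up to signs, this example multiplies a linear space by its orthogonal complement. Such pairs are also exceptional in the theory of products of codes~\cite{MZ}.

With a margin of one, the answer therefore depends on the model. The missing data example of~\cite{Luo} has two binary covariates with additive effects, so $N=4$ and $\dim A=3$. If missingness at random is replaced by an additive logistic regression on the covariates and the outcome, there are seven parameters for eight observable probabilities. The next result covers this case by a direct argument.

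\begin{proposition}\label{p:main}
In the logistic selection model, suppose that $A$ separates the strata and $\dim A<N$. If $b_{ij}=b_j+\gamma i$ with $(b_j)\in A$ and $\gamma\in\R$, then almost every parameter is globally identified.
\end{proposition}

\begin{proof}
Put $u_j=e^{a_j}$, $k_j=e^{-b_j}$ and $g=e^{-\gamma}$. In each stratum, $r_0=1/\{(1+u)(1+k)\}$ and $r_1=u/\{(1+u)(1+kg)\}$. Solving for a second parameter with the same $r$ gives
$$
\frac{k'}{k}=\frac{1+gu+kg(1+u)}{1+g'u+k(g+g'u)},\qquad
\frac{u'}{u}=\frac{1+g'u+kg'(1+u)}{1+g'u+kg(1+u)} .
$$
So it suffices to show $g'=g$. Fix a nonzero integer vector $\lambda$ orthogonal to $A$. Then $\prod_j(k_j'/k_j)^{\lambda_j}=1$ and $\prod_j(u_j'/u_j)^{\lambda_j}=1$. Clearing denominators and dividing by $g'-g$ gives two polynomials $R_1,R_2$ in $g'$, of formal degree $\sum_j\max(\lambda_j,0)-1$. Their resultant is analytic in the parameters, so we need only show that it is not identically zero.

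Restrict to $u_j=u$ and $k_j=kz_j$, where $\log z\in A$ is fixed and has distinct entries. Treat $u,k,g$ as indeterminates. The rational function $F(s)=\prod_j(1+sz_j)^{\lambda_j}$ is not constant. Since $\sum_j\lambda_j=0$, the two equations are $F(s_1)=F(s_2)$ and $F(s_3)=F(s_4)$ with denominators cleared, where
$$
s_1=\frac{kg(1+u)}{1+gu},\quad s_2=\frac{k(g+g'u)}{1+g'u},\quad s_3=\frac{kg(1+u)}{1+g'u},\quad s_4=\frac{kg'(1+u)}{1+g'u}.
$$
The M\"obius function $g'\mapsto s_2$ takes the values $s_1,k,\infty$ at $g'=g,\infty,-1/u$. We have $F'(s_1)\ne0$, $F(s_1)\ne F(k)$ and $F(s_1)\ne F(\infty)$. So $R_1$ has full degree and vanishes at neither $g$ nor $-1/u$.

If the resultant vanished, there would thus be a common root $g'\notin\{g,-1/u\}$, algebraic over $\C(u,k,g)$. Each of the pairs $(s_1,s_2)$ and $(s_3,s_4)$ would be algebraically dependent, so $\C(s_1,\dots,s_4)$ would have transcendence degree at most two. But $s_3\ne s_4$, and
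$$
s_2=\frac{s_3+us_4}{1+u},\qquad s_1=\frac{s_3+gus_4}{1+gu}.
$$
So this field contains $u$ and $g$, and then $k$. This is a contradiction.
\end{proof}

\section{Discussion}

For algebraic selection models, the comparison of constraints with unidentified parameters is more than a heuristic, provided it is made on every rational subspace. It decides the rank condition at almost every point. With the margin in $(\mathcal C2)$ and no common factor, it gives global identification almost everywhere. Under multinomial sampling the local likelihood theory then describes the global constrained estimator.

Condition $(\mathcal C2)$ is not necessary for identification, as Proposition~\ref{p:main} shows. It also fails whenever some log-linear direction is left unrestricted, as under a saturated missing at random mechanism. In that situation one can apply the theorems to $\Lambda\cX$ and $\Lambda\cY$ for an integer matrix $\Lambda$ of contrasts, since these are again models of the required type. The conclusions then concern $\Lambda x$ and $\Lambda y$.

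Finally, the exceptional null set may contain points of scientific interest, such as those at which the covariates have no effect. We claim no uniformity near it. The proofs use both the product form of the observable probabilities and the algebraic nature of the two models. They do not cover probit links or general misclassification models.

\begin{thebibliography}{99}
\small
\bibitem{AS} J. Aitchison and S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29 (1958), 813--828.
\bibitem{AMR} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37 (2009), 3099--3132.
\bibitem{ADT} D. Antolini, S. Dewar and S. Tanigawa. Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798, 2025.
\bibitem{AMO} D. Antolini, G. Mont\'ufar and A. Oneto. Hadamard ranks of algebraic varieties. arXiv:2510.05231, 2025.
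\bibitem{ASS} J. Avron, R. Seiler and B. Simon. The index of a pair of projections. \emph{J. Funct. Anal.} 120 (1994), 220--237.
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.
\bibitem{BL} S. G. Baker and N. M. Laird. Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. \emph{J. Amer. Statist. Assoc.} 83 (1988), 62--69.
\bibitem{Bernstein} D. I. Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. \emph{SIAM J. Appl. Algebra Geom.} 6 (2022), 190--215.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CMS} M. A. Cueto, J. Morton and B. Sturmfels. Geometry of the restricted Boltzmann machine. \emph{Contemp. Math.} 516 (2010), 135--153.
\bibitem{Debarre} O. Debarre. \emph{Complex Tori and Abelian Varieties}. American Mathematical Society, 2005.
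\bibitem{DRY} J. Draisma, J. Rau and C. H. Yuen. The dimension of an amoeba. \emph{Bull. London Math. Soc.} 52 (2020), 16--23.
\bibitem{Duan} R. Duan, Y. Ning, J. Shi, R. J. Carroll, T. Cai and Y. Chen. On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846, 2021.
\bibitem{Gustafson} P. Gustafson. On model expansion, model contraction, identifiability and prior information: two illustrative scenarios involving mismeasured variables (with discussion). \emph{Statist. Sci.} 20 (2005), 111--140.
\bibitem{IL} J. G. Ibrahim and S. R. Lipsitz. Parameter estimation from incomplete data in binomial regression when the missing data mechanism is nonignorable. \emph{Biometrics} 52 (1996), 1071--1078.
\bibitem{Jones} G. Jones, W. O. Johnson, T. E. Hanson and R. Christensen. Identifiability of models for multiple diagnostic testing in the absence of a gold standard. \emph{Biometrics} 66 (2010), 855--863.
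\bibitem{Little} J. Little. Translation manifolds and the converse of Abel's theorem. \emph{Compositio Math.} 49 (1983), 147--171.
\bibitem{Luo} H. Luo, A. Bouchard-C\^ot\'e, G. Cohen Freue and P. Gustafson. The constrained maximum likelihood estimation for parameters arising from partially identified models. arXiv preprint, July 2016.
\bibitem{MDG} W. Miao, P. Ding and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111 (2016), 1673--1683.
\bibitem{MZ} D. Mirandola and G. Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory} 61 (2015), 4928--4937.
\bibitem{OV} A. Oneto and N. Vannieuwenhoven. Hadamard--Hitchcock decompositions: identifiability and computation. arXiv preprint, 2023.
\bibitem{Rosenlicht} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65 (1976), 485--492.
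\bibitem{WSK} S. Wang, J. Shao and J. K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24 (2014), 1097--1116.
\end{thebibliography}

\end{document}
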